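# The Exponential Cost of Lags in Stochastic Gradient Learning with Forecast Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Zenner (1994) proved that stochastic gradient learning keeps an autoregressive economy stable if the rational expectations equilibrium is stable and the feedback parameter satisfies $|a|<1$. We determine how long it can take for this stability to set in when agents use many lags. We consider a fixed stable equilibrium, $0<|a|<1$, Gaussian shocks, stationary initial values and no exogenous variables, and let the number $p$ of lags tend to infinity. Let $\varepsilon$ be $|a|$ times the size of the initial belief error.

For $\sqrt{\log p/p}\ll\varepsilon\le1$ and the worst direction of the error, the peak of the sample mean square and the duration of the unstable phase are both $\exp(\Theta(p\varepsilon^2))$ with probability tending to one. For an isotropic Gaussian error with $\varepsilon^2=\gamma/\log p$ there is a sharp threshold $m^2$, determined by the peak of the equilibrium spectral density. The duration is at most polynomial in $p$ if $\gamma<m^2$, and it is $\exp(p^{1-m^2/\gamma+o(1)})$ if $\gamma>m^2$. A different normalization of the gain removes the effect.

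**JEL Code:** C22, C62, D83

**Key words:** Learning, stochastic gradient algorithm, transient instability, lower bounds

## Chapter 1: Introduction

When agents forecast a variable from its own past, and their forecasts feed back into that variable, mistaken beliefs can make the economy explosive. The convergence theory of MARCET/SARGENT (1989) excludes this by a projection facility. ZENNER (1994) showed that no such device is needed for the Stochastic Gradient (SG) algorithm. If the rational expectations equilibrium (REE) is stable and $|a|<1$, then almost surely $\sum_{t\le T}y_t^2=O(T)$ and the estimates converge (his Theorems 4.2 and 5.3). This holds for every initial belief and every number $p$ of lags.

It is natural to hope for a quantitative version, at least when the economy starts in equilibrium and beliefs are almost correct. One would like the constant in $O(T)$ to be moderate, say polynomial in $p$. We show that this improvement is impossible, and we find the correct order of the exponent.

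We work with a fixed stable Gaussian REE, stationary initial values, no exogenous variables and $0<|a|<1$. Let $\varepsilon$ be $|a|$ times the size of the initial error. The duration of the unstable phase is the time after which the sample mean square never again exceeds the sample size. With probability tending to one as $p\to\infty$, the following holds.

- If $C\log p/p\le\varepsilon^2\le1$, the constant in $O(T)$ is at most $\exp(Cp\varepsilon^2)$. For an explicit initial belief, both this constant and the duration are at least $\exp(cp\varepsilon^2)$ (Theorem 5.1).
- For an isotropic Gaussian error and small $\varepsilon$, the logarithm of the duration is $p\exp(-(m^2+o(1))/\varepsilon^2)+O(\log p)$. Here $m$ is the minimum modulus of the REE lag polynomial on the unit circle, and the term $o(1)$ is small with $\varepsilon$ (Theorem 5.3 gives the precise statement).

Thus a random error of any fixed small size produces an exponentially long unstable phase, however weak the feedback and even if the REE is white noise.

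The SG algorithm comes from adaptive control (GOODWIN/RAMADGE/CAINES (1981)). Its consistency under weak excitation is studied by CHEN/GUO (1991) and YAO/ZHANG (2025), and its stability as an economic learning rule by EVANS/HONKAPOJA/WILLIAMS (2010). These are limit results in fixed dimension. ZANG/BITMEAD (1994) give upper bounds for adaptive transients. The bursts of ANDERSON (1985) and TSAKALIS (1997) rest on insufficient excitation, and the heavy tails of BENHABIB/DAVE (2014) on a constant gain. Our model is persistently excited and the gain decreases.

The closest lower bounds are those of CHEN/HAZAN (2021) and TSIAMIS ET AL. (2022), who show that learning to control a linear system can have a cost exponential in its dimension. Their bounds apply to every algorithm and rely on systems that are hard to identify, namely unstable random matrices and underactuated chains. Ours concern one algorithm, but they hold for every fixed stable REE and for initial errors that tend to zero. The cause is not a lack of information, since a change of gain removes the effect (Proposition 5.5). To our knowledge neither the lower bound nor the threshold has been obtained before.

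Several of our tools are borrowed. It is familiar that normalizing the gain by a trace slows learning in high dimension. Comparing a gradient algorithm with an arbitrary fixed predictor is the method of CESA-BIANCHI/LONG/WARMUTH (1996) and HASSIBI/SAYED/KAILATH (1996). The combination of Šidák's inequality with Gaussian concentration comes from discrepancy theory (see ROTHVOSS (2017)). The scale $1/\sqrt{\log p}$ reflects the maximum of a random polynomial (SALEM/ZYGMUND (1954)).

Chapter 2 describes the model. Chapter 3 derives upper bounds and Chapter 4 a criterion for long instability. Chapter 5 combines them and ends with an example.

## Chapter 2: The Model

We use the purely autoregressive case of Zenner's model,

$$y_{t+1}=\phi'z_t+ay^e_{t+1}+w_{t+1},\qquad z_t=(y_t,\dots,y_{t-p+1})',\qquad t\ge0. \tag{2.1}$$

Fix $0<|a|<1$ and a real polynomial $\Pi(x)=1-\bar\theta_1x-\dots-\bar\theta_kx^k$ without zeros in $|x|\le1$. For $p\ge k$ put $\bar\theta=(\bar\theta_1,\dots,\bar\theta_k,0,\dots,0)'\in\mathbb R^p$ and $\phi=(1-a)\bar\theta$. Then $\bar\theta$ is the REE parameter, and the REE is the same stable process for every $p$. Let

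$$m=\min_{|x|=1}|\Pi(x)|=\min_{|x|\le1}|\Pi(x)|\in(0,1].$$

**Assumption (A.1): (Learning Rule)**
Forecasts are $y^e_{t+1}=\theta_t'z_t$, where

$$\theta_{t+1}=\theta_t+r_t^{-1}z_t(y_{t+1}-\theta_t'z_t),\qquad r_t=\sum_{\nu=0}^t\|z_\nu\|^2.\qquad\square \tag{2.2}$$

**Assumption (A.2): (Shocks and Initial Values)**
The $w_t$, $t\in\mathbb Z$, are independent standard normal variables, independent of $\theta_0$. With $L$ the lag operator, let $\bar y_t$ be the stationary solution of $\Pi(L)\bar y_t=w_t$. Then $y_t=\bar y_t$ for $t\le0$. $\square$

The unit variance is only a normalization. The spectral density of the REE has maximum $1/(2\pi m^2)$. Put $\mathcal F_t=\sigma(\theta_0,w_\nu:\nu\le t)$. For each $p$, all hypotheses of Zenner's Theorem 5.3 are satisfied.

### Size and Duration of the Unstable Phase

Let $S_T=\sum_{t=1-p}^Ty_t^2$ and define

$$B=\sup_{T\ge0}\frac{S_T}{T+p},\qquad \tau=\min\{T\ge1:\ S_t\le(t+p)^2\text{ for all }t\ge T\}. \tag{2.3}$$

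The *peak* $B$ is the constant in the stability statement $S_T=O(T)$. We call $\tau$ the *duration*. If $\tau>1$, then $S_{\tau-1}>(\tau-1+p)^2$, so that

$$\tau\le\max\{1,B\}. \tag{2.4}$$

### Notation

Put $\kappa=1-a\in(0,2)$ and

$$b_t=a(\theta_t-\bar\theta),\qquad u_t=b_t'z_t,\qquad \lambda_t=\frac{\|z_t\|^2}{r_t},\qquad X_T=\sum_{t=0}^{T-1}\frac{u_t^2}{r_t}.$$

The model becomes

$$\Pi(L)y_{t+1}=u_t+w_{t+1},\qquad b_{t+1}=b_t+r_t^{-1}z_t(aw_{t+1}-\kappa u_t). \tag{2.5}$$

Note that $\lambda_t\le1$ and $r_t\le pS_t$. We write $\bar z_t$ and $\bar S_T$ for the quantities formed from $\bar y$.

A vector $v\in\mathbb R^p$ is identified with the polynomial $v(x)=\sum_{j=1}^pv_jx^j$. Its Euclidean norm is $\|v\|$, while $\|v\|_\infty=\max_{|x|=1}|v(x)|$. A *comparator* is a vector $v$ that is a measurable function of $\theta_0$. For a comparator we write

$$d_t=v'z_t,\qquad \bar d_t=v'\bar z_t,\qquad D_T=\sum_{t=0}^{T-1}\frac{d_t^2}{r_t},\qquad \bar D_T=\sum_{t=0}^{T-1}\frac{\bar d_t^{\,2}}{r_t}.$$

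The abbreviation *w.h.p.* means "with probability tending to one as $p\to\infty$", uniformly over the initial beliefs, comparators and values of $\varepsilon$ allowed in the statement. Positive constants $c,C$ may change from line to line. They depend only on $a$ and $\Pi$ unless we say otherwise. Throughout, $p$ is large.

## Chapter 3: Stability Analysis

In this chapter we bound $S_T$ from above. We repeatedly use the following consequence of Parseval's identity and causality. If $F$ is analytic on the closed unit disc and $x_t=0$ for all sufficiently negative $t$, then

$$\sum_{t\le T}|F(L)x_t|^2\le\|F\|_\infty^2\sum_{t\le T}|x_t|^2. \tag{3.1}$$

In particular, $\xi_t=y_t-\bar y_t$ vanishes for $t\le0$ and satisfies $\Pi(L)\xi_{t+1}=u_t$ for $t\ge0$. Hence

$$\sum_{t\le T}\xi_t^2\le m^{-2}\sum_{t=0}^{T-1}u_t^2\le m^{-2}r_TX_T. \tag{3.2}$$

### Preliminary Results

**Lemma 3.1:**
*Suppose that (A.1) and (A.2) hold. Then w.h.p., for all $t\ge0$:*

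*(i) $\bar S_t\le C(t+p)$ and $\bar y_t^2\le C\log(t+p)$;*

*(ii) $S_t\ge c(t+p)$ and $r_t\ge cp(t+1)$;*

*(iii) $r_t\ge cnS_{t-n}$ whenever $1\le n\le\min\{p,t\}$;*

*(iv) $S_t\le C(t+p)\exp(CpX_t)$.*

**Proof:**
Every covariance matrix of $\bar y$ has norm at most $m^{-2}$. So $\bar S_t$ is stochastically dominated by $m^{-2}\chi^2_{t+p}$, and (i) follows from tail bounds summed over $t$.

Given the past, $y_\nu$ is normal with variance one. Therefore

$$\mathrm P[\,|y_\nu|\ge1/2\mid\mathcal F_{\nu-1}]\ge3/5. \tag{3.3}$$

By Azuma's inequality, w.h.p. at least half of the $y_\nu$ with $-p/2<\nu\le0$ have modulus at least $1/2$. The same holds for $y_1,\dots,y_N$, simultaneously for all $N\ge p$. This gives the bound on $S_t$ in (ii).

In $r_t$ the term $y_\nu^2$ occurs at least $\min\{t+1,p/2\}$ times if $-p/2<\nu\le0$, and $\min\{t-\nu+1,p\}$ times if $1\le\nu\le t$. The first count gives $r_t\ge cp(t+1)$ for $t<2p$, and the second gives it for $t\ge2p$. The second count also yields $r_t\ge n(S_{t-n}-S_0)$. Since $r_t\ge cpn\ge cnS_0$ by (i) and (ii), we obtain (iii).

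Finally, (3.2) and $r_t\le pS_t$ give

$$S_T\le2\bar S_T+2m^{-2}p\sum_{t<T}\frac{u_t^2}{r_t}S_t .$$

As $\bar S_T$ is nondecreasing, the discrete Gronwall inequality yields (iv). ■

**Lemma 3.2:**
*Suppose that (A.2) holds. Let $v$ be a comparator and $0<\delta\le1$. With probability at least $1-C(\delta\log p)^{-2}$, for all $T$,*

$$\sum_{t=0}^{T-1}\frac{\bar d_t^{\,2}}{t+1}\le C\left(\|v\|^2+\delta\|v\|_\infty^2\right)\log(T+p).$$

**Proof:**
Condition on $\theta_0$. Then $\bar d_t$ is a centred stationary Gaussian sequence with variance at most $m^{-2}\|v\|^2$. Its covariance matrices $\Gamma$ have norm at most $m^{-2}\|v\|^2_\infty$. For $T=p^j$ the sum has mean at most $m^{-2}\|v\|^2(1+j\log p)$ and variance at most

$$2\|\Gamma\|^2\sum_t(t+1)^{-2}\le C\|v\|_\infty^4.$$

By Chebyshev's inequality it exceeds its mean by more than $\delta\|v\|_\infty^2\,j\log p$ with probability at most $C(\delta j\log p)^{-2}$. Sum this over $j\ge1$. For general $T$ use the least $j\ge1$ with $p^j\ge T$. ■

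Zenner's Lyapunov function is the squared distance of the estimate from the REE. The next lemma uses the distance from an arbitrary comparator. Both our upper and our lower bounds rest on it.

**Lemma 3.3:**
*Suppose that (A.1) and (A.2) hold. Let $v$ be a comparator and $0<\delta\le1$. Then w.h.p., for all $T$,*

$$\|b_T-v\|^2\le\|b_0-v\|^2+\sum_{t<T}\frac{2\kappa u_td_t-\kappa(2-\kappa\lambda_t)u_t^2}{r_t}+\delta(X_T+D_T)+\frac{C\log p}{\delta p} \tag{3.4}$$

*and*

$$\|b_T-v\|^2+cX_T\le\|b_0-v\|^2+CD_T+C\frac{\log p}{p}. \tag{3.5}$$

**Proof:**
By (2.5),

$$\|b_{t+1}-v\|^2-\|b_t-v\|^2=\frac{2\kappa u_td_t-\kappa(2-\kappa\lambda_t)u_t^2+g_tw_{t+1}+a^2\lambda_tw_{t+1}^2}{r_t}, \tag{3.6}$$

where $g_t=2a((1-\kappa\lambda_t)u_t-d_t)$. Note that $g_t^2\le8(u_t^2+d_t^2)$.

Let $M_T=\sum_{t<T}g_tw_{t+1}/r_t$ and $h=\delta r_0/4$. The process $\exp(hM_T-\frac12h^2\sum_{t<T}g_t^2/r_t^2)$ is a positive martingale starting at one. It stays below $p$ with probability at least $1-1/p$, and in that case

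$$M_T\le\delta(X_T+D_T)+\frac{4\log p}{\delta r_0}\qquad\text{for all }T.$$

Next, $\sum_{t\ge0}\lambda_t/r_t\le2/r_0$. Markov's inequality, conditionally on $\mathcal F_0$, gives $\sum_t\lambda_tw_{t+1}^2/r_t\le(\log p)/r_0$ w.h.p. Since $r_0\ge cp$, (3.4) follows.

For (3.5) take $\delta=(1-a^2)/4$. Then use $\kappa(2-\kappa\lambda_t)\ge1-a^2$ and $2\kappa u_td_t\le\delta u_t^2+\kappa^2d_t^2/\delta$. ■

### Main Results

The first part of the following theorem is a quantitative form of Zenner's stability result. The second part shows that, for small errors, only the portion of the error that violates a small-gain condition has an exponential cost.

**Theorem 3.4:**
*Suppose that (A.1) and (A.2) hold.*

*(i) W.h.p. $B\le p^C\exp(Cp\|b_0\|^2)$.*

*(ii) Let $0<\alpha<1$. There are $\varepsilon_1>0$ and $C'$, depending also on $\alpha$, with the following property. Let $v$ be a comparator with $\|v\|_\infty\le\alpha m$ and $\|v\|\le\|b_0\|$. Then w.h.p., if $\|b_0\|\le\varepsilon_1$,*

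$$S_T\le p^{C'}\exp\left(C'p\|b_0-v\|^2\right)(T+p)^{3/2}\qquad\text{for all }T. \tag{3.7}$$

**Proof:**
Taking $v=0$ in (3.5) gives

$$\|b_T\|^2+cX_T\le\|b_0\|^2+C\frac{\log p}p. \tag{3.8}$$

Together with Lemma 3.1 (iv) this proves (i). For (ii) put $\delta=\kappa(1-\alpha)/8$ and $J=\lceil2/\delta\rceil$.

*Step 1: $\lambda_t\le\delta$ for $t\ge J$.* For $0\le j<J\le t$ we have

$$\|z_t\|^2\le\|z_{t-j}\|^2+\sum_{t-J<\nu\le t}y_\nu^2.$$

Average over $j$, divide by $r_t$, and use Lemma 3.1 and (3.2). This gives

$$\lambda_t\le\frac1J+\frac{CJ\log(t+p)}{p(t+1)}+2m^{-2}X_t.$$

By (3.8) the right-hand side is at most $\delta$ if $\varepsilon_1$ is small and $p$ is large.

*Step 2: the first $J$ periods.* By the Cauchy–Schwarz inequality and (3.2),

$$(d_t-\bar d_t)^2\le\varepsilon_1^2m^{-2}r_tX_t.$$

For $T\le J$ this gives $D_T\le2\bar D_T+2J\varepsilon_1^2m^{-2}X_T$. If $\varepsilon_1$ is small, the last term can be absorbed on the left of (3.5). Hence, for all $T$,

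$$X_{\min\{T,J\}}\le C\left(\|b_0-v\|^2+\bar D_T+\frac{\log p}p\right). \tag{3.9}$$

*Step 3: small gain.* With $u_t=0$ for $t<0$, we have $d_t-\bar d_t=(v/\Pi)(L)u_t$. By (3.1), every partial sum of $(d_t-\bar d_t)^2$ is at most $\alpha^2$ times the corresponding partial sum of $u_t^2$. Summation by parts preserves this inequality under the nonincreasing weights $1/r_t$. Therefore

$$\sqrt{D_T}\le\alpha\sqrt{X_T}+\sqrt{\bar D_T}.$$

Together with Step 1 this yields

$$\sum_{t<T}\frac{2\kappa u_td_t}{r_t}\le(2\kappa\alpha+\delta)X_T+\frac{\kappa^2}\delta\bar D_T,\qquad X_T+D_T\le3X_T+2\bar D_T,$$

$$\kappa^2\sum_{t<T}\frac{\lambda_tu_t^2}{r_t}\le4\delta X_T+4X_{\min\{T,J\}}.$$

Insert these bounds in (3.4). The total coefficient of $X_T$ is $-2\kappa(1-\alpha)+8\delta=-\kappa(1-\alpha)$. With (3.9) we obtain

$$pX_T\le C'\left(p\|b_0-v\|^2+\log p+p\bar D_T\right),$$

where $C'$ does not depend on $\varepsilon_1$.

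By Lemmas 3.1 (ii) and 3.2, for any fixed $\delta'\in(0,1]$ we have w.h.p. $p\bar D_T\le C(\varepsilon_1^2+\delta')\log(T+p)$ for all $T$. Choose $\varepsilon_1$ and $\delta'$ so small that this term contributes at most a factor $(T+p)^{1/2}$ in Lemma 3.1 (iv). Then (3.7) follows. ■

## Chapter 4: Instability Analysis

The lower bounds rest on three facts. Errors on distant lags are corrected only when $\log S_T$ grows. Removing many explosive roots requires a substantial correction. And as long as one explosive root remains, $S_T$ grows at least cubically.

### Inertia of the Estimates

Consider a comparator $v=v^{(1)}+\dots+v^{(I)}$ with $I\le(\log p)^{3/2}$. Suppose that each $v^{(i)}$ is a comparator whose first $n_i$ coordinates vanish, where $I$ and the integers $1\le n_i\le p$ are non-random. Put

$$A=\sum_{i=1}^I\sqrt{p/n_i}\;\|v^{(i)}\|_\infty. \tag{4.1}$$

**Lemma 4.1:**
*Suppose that (A.1) and (A.2) hold. There is a constant $C_1$ such that for every such comparator, w.h.p. for all $T$,*

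$$\|b_T-b_0\|^2\le4\|b_0-v\|^2+C_1(1+A^2)\frac{\log S_T}p. \tag{4.2}$$

**Proof:**
First let $v$ be a single summand whose first $n$ coordinates vanish. Then $d_t$ involves only $y_{1-p},\dots,y_{t-n}$.

For $t<n$ we thus have $d_t=\bar d_t$. By Lemma 3.1 (ii) and Lemma 3.2 with $\delta=1$, these periods contribute at most $C\|v\|_\infty^2(\log p)/p$ to $D_T$.

For $t\ge n$, (3.1) and Lemma 3.1 (iii) give

$$Q_t:=\sum_{\nu=n}^td_\nu^2\le\|v\|_\infty^2S_{t-n}\le Kr_t,\qquad K=C\|v\|^2_\infty/n.$$

Hence, for $T>n$,

$$\sum_{t=n}^{T-1}\frac{d_t^2}{r_t}=\frac{Q_{T-1}}{r_{T-1}}+\sum_{t=n}^{T-2}Q_t\left(\frac1{r_t}-\frac1{r_{t+1}}\right)\le K\left(1+\log\frac{r_{T-1}}{r_n}\right).$$

Since $r_{T-1}/r_n\le CS_T$ and $S_T\ge cp$, we conclude that $D_T\le C\|v\|_\infty^2(\log S_T)/n$.

The exceptional probabilities from Lemma 3.2 add up to at most $CI/(\log p)^2=o(1)$. So the bound holds w.h.p. for all $I$ summands at once. Minkowski's inequality gives $D_T\le CA^2(\log S_T)/p$ for their sum. Now use (3.5) and $\|b_T-b_0\|^2\le2\|b_T-v\|^2+2\|b_0-v\|^2$. ■

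### Persistence of Explosive Roots

The actual law of motion at time $t$ has lag polynomial $\Pi-b_t$. It is explosive if this polynomial has a zero inside the unit disc. Fix $0<\sigma\le1$ and define

$$\mathcal N=\{b\in\mathbb R^p:\ \Pi(x)-b(x)\ne0\text{ for all }|x|\le e^{-\sigma/p}\}.$$

We use the local coordinates and the disc

$$x_l(s)=\exp\frac{2\pi il-s}p,\qquad\Delta=\{s\in\mathbb C:|s-2\sigma|\le\sigma\}.$$

Call a residue $l$ modulo $p$ *$\mu$-robust* for $b$ if the function $s\mapsto(\Pi-b)(x_l(s))$ has a zero in $\Delta$ and has modulus at least $\mu>0$ on $\partial\Delta$.

**Lemma 4.2:**
*If $b$ has $N$ residues that are $\mu$-robust, then $\operatorname{dist}(b,\mathcal N)^2\ge e^{-6}\mu^2N/p$.*

**Proof:**
Let $b+h\in\mathcal N$. On $\Delta$ we have $|x_l(s)|\le e^{-\sigma/p}$, so $(\Pi-b-h)(x_l(s))$ has no zero there. By Rouché's theorem, $\max_\Delta|h(x_l(s))|\ge\mu$ for every robust $l$.

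On the other hand $|s|\le3$ on $\Delta$. Expanding $e^{-sj/p}$ gives

$$\max_\Delta|h(x_l(s))|\le\sum_{\nu\ge0}\frac{3^\nu}{\nu!}|H_\nu(l)|,\qquad H_\nu(l)=\sum_{j=1}^ph_j(j/p)^\nu e^{2\pi ilj/p}. \tag{4.3}$$

By Parseval's identity $\sum_l|H_\nu(l)|^2\le p\|h\|^2$. Minkowski's inequality now yields $\mu\sqrt N\le e^3\sqrt p\,\|h\|$. ■

### Growth of the Endogenous Variable

A process with time-varying coefficients need not grow merely because each frozen law is explosive. We show that the coefficients can offset the shocks only by moving quickly. Under (2.2), quick movement itself requires large observations.

**Lemma 4.3:**
*Suppose that (A.1) and (A.2) hold, and let $0<\Lambda\le p$. W.h.p. the following implication is true. If $\|b_t\|\le2$ for all $t$, and $b_t\notin\mathcal N$ whenever $S_t\le e^\Lambda$, then*

$$S_T\ge\min\{e^\Lambda,\ T^3/p^{14}\}\qquad\text{for all }T\ge0.$$

**Proof:**
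Put $H=p^3$. For $j\ge1$, the $j$th *window* consists of the times $t_0\le t<t_0+H$, where $t_0=jH$.

*Step 1: good windows.* Suppose that $b_{t_0}\notin\mathcal N$. Let $\zeta$ be a zero of $f=\Pi-b_{t_0}$ of least modulus, with ties broken by the argument. Then $0<|\zeta|\le e^{-\sigma/p}$. Write $f(x)=(1-x/\zeta)g(x)$ and $U_t=g(L)y_t$. By (2.5),

$$U_{t+1}-U_t/\zeta=w_{t+1}+h_t,\qquad h_t=(b_t-b_{t_0})'z_t.$$

Multiply by $\zeta^{t-t_0}$ and sum over the window. This gives

$$W:=\frac{U_{t_0}}\zeta+\sum_{\nu=0}^{H-1}\zeta^\nu w_{t_0+\nu+1}=\zeta^{H-1}U_{t_0+H}-\sum_{\nu=0}^{H-1}\zeta^\nu h_{t_0+\nu}. \tag{4.4}$$

If $b_{t_0}\in\mathcal N$, put $W=w_{t_0+1}$ instead.

With sums taken over the window, let $R=\sum\|z_t\|^2$. Call the window *good* if

$$|W|\ge1/2,\qquad\sum w_{t+1}^2\le2H,\qquad R\ge H/10.$$

Given $\mathcal F_{t_0}$, the variable $\operatorname{Re}W$ is normal with variance at least one. So the first condition has conditional probability at least $3/5$. The other two have conditional probability $1-o(1)$, by Chebyshev's inequality and by (3.3) with Azuma's inequality.

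Each window is therefore good with conditional probability at least $1/2$, and this event belongs to $\mathcal F_{t_0+H}$. By Azuma's inequality, w.h.p. at least $N/4$ of the first $N$ windows are good, for every $N\ge p$. We work on this event and on that of Lemma 3.1, and we assume the premise of the implication.

*Step 2: growth in a good window.* Let $S_T\le e^\Lambda$, and take a good window with $t_0+H\le T$. Then $b_{t_0}\notin\mathcal N$, so (4.4) applies.

On the unit circle $|1-x/\zeta|\ge\sigma/p$. Hence the coefficient vector of $g$ has norm at most $Cp/\sigma$. As $\deg g\le p-1$ and $S_T\le e^p$,

$$|\zeta^{H-1}U_{t_0+H}|\le\frac{Cp}\sigma\exp\left(\frac p2-\frac{\sigma(H-1)}p\right)\le\frac14.$$

It follows from (4.4) that $\sum|h_t|\ge1/4$.

Put $r=r_{t_0-1}$. Throughout the window, (2.5) and $\|b_t\|\le2$ give

$$\|b_t-b_{t_0}\|\le\frac{4R+\sqrt{2HR}}r\le\frac{9R}r.$$

Consequently $1/4\le(9R/r)\sqrt{HR}$, which implies $R\ge r^{2/3}/(11p)$. Since $r\ge1$, we have $(r^{1/3}+x)^3\le r+7xr^{2/3}$ for $0\le x\le1$. Therefore

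$$r_{t_0+H-1}^{1/3}=(r+R)^{1/3}\ge r_{t_0-1}^{1/3}+\frac1{77p}.$$

*Step 3: summation.* Let $T\ge2p^4$ and $S_T\le e^\Lambda$. At least $T/(2H)\ge p$ windows satisfy $t_0+H\le T$, and at least a quarter of them are good. Thus $r_T^{1/3}\ge T/(616p^4)$, and $S_T\ge r_T/p\ge T^3/p^{14}$ for large $p$. For $T<2p^4$ the claim follows from $S_T\ge cp$. ■

**Theorem 4.4:**
*Suppose that (A.1) and (A.2) hold. Fix $\sigma\in(0,1]$, let $v$ and $A$ be as in (4.1), and let $60\log p\le\Lambda\le p$. W.h.p. the following implication is true. If $\|b_0\|\le1$ and*

$$\operatorname{dist}(b_0,\mathcal N)^2>4\|b_0-v\|^2+C_1(1+A^2)\frac\Lambda p, \tag{4.5}$$

*then $S_T\ge T^3/p^{14}$ for all $T\le e^{\Lambda/3}$, and $B\ge\tau\ge e^{\Lambda/3}$.*

**Proof:**
By (3.8), $\|b_t\|\le2$ for all $t$. By (4.2) and (4.5), $b_t\notin\mathcal N$ as long as $S_t\le e^\Lambda$. Lemma 4.3 gives the bound on $S_T$.

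At $T=\lfloor e^{\Lambda/3}\rfloor\ge p^{20}$ that bound yields $S_T\ge p^6T^2>(T+p)^2$. Hence $\tau\ge T+1$, and (2.4) completes the proof. ■

## Chapter 5: Duration Results

### The Worst Initial Belief

**Theorem 5.1:**
*Consider the model (2.1) with a fixed stable REE and $0<|a|<1$, under (A.1) and (A.2). There are constants $c,C,C_0>0$ such that the following holds for $C_0(\log p)/p\le\varepsilon^2\le1$.*

*(i) For every $\theta_0$ with $|a|\,\|\theta_0-\bar\theta\|\le\varepsilon$, w.h.p.*

$$\max\{B,\tau\}\le\exp(Cp\varepsilon^2).$$

*(ii) There is a non-random $\theta_0$ with $|a|\,\|\theta_0-\bar\theta\|\le\varepsilon$ such that w.h.p.*

$$S_T\ge T^3/p^{14}\quad\text{for all }T\le\exp(cp\varepsilon^2),\qquad\text{and}\qquad B\ge\tau\ge\exp(cp\varepsilon^2).$$

**Proof:**
Part (i) follows from Theorem 3.4 (i) and (2.4).

For (ii) let $q=\lceil e^4\|\Pi\|_\infty^2/\varepsilon^2\rceil$, which is $o(p)$. Define $\theta_0=\bar\theta+b_0/a$ by

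$$b_0(x)=\Pi(x)g(x),\qquad g(x)=\frac{e^2}q\sum_{j=0}^{q-1}x^{p-k-j}. \tag{5.1}$$

Then $\|b_0\|\le\|\Pi\|_\infty e^2/\sqrt q\le\varepsilon$ and $\|b_0\|_\infty\le e^2\|\Pi\|_\infty$. The first $\lceil p/2\rceil$ coordinates of $b_0$ vanish. So we may take $v=b_0$ and $I=1$ in (4.1), with $A\le C$.

Let $\sigma=1$. We have

$$g(x_l(s))=e^{2-s}\cdot\frac1q\sum_{j=0}^{q-1}\exp\left(-\frac{(k+j)(2\pi il-s)}p\right).$$

If $|l|\le cp/(k+q)$ with $c$ small, this is within $1/8$ of $e^{2-s}$ on $\Delta$. The function $1-e^{2-s}$ vanishes at the centre of $\Delta$. Its power series shows that it has modulus at least $3-e>1/4$ on $\partial\Delta$.

Since $\Pi-b_0=\Pi\cdot(1-g)$, Rouché's theorem shows that all these $l$ are $(m/8)$-robust. There are at least $cp\varepsilon^2$ of them, so Lemma 4.2 gives $\operatorname{dist}(b_0,\mathcal N)^2\ge c\varepsilon^2$.

Condition (4.5) therefore holds with $\Lambda=c'p\varepsilon^2$ for a small constant $c'\le1$. Take $C_0=60/c'$ and apply Theorem 4.4. ■

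### Random Initial Beliefs

The belief (5.1) was constructed to be harmful. We now let the direction of the error be uniformly random.

**Assumption (A.3): (Isotropic Error)**
$\theta_0=\bar\theta+\dfrac{\varepsilon}{|a|\sqrt p}\,G$, where $G$ is standard normal in $\mathbb R^p$. $\square$

Thus $b_0\sim N(0,(\varepsilon^2/p)I_p)$, and $\|b_0\|/\varepsilon\to1$ in probability. We need three standard facts.

*Gaussian concentration* (LEDOUX (2001)). If $F$ is 1-Lipschitz, then for $x\ge0$ and either sign,

$$\mathrm P[\pm(F(b_0)-\mathrm EF(b_0))\ge x]\le e^{-px^2/(2\varepsilon^2)},\qquad\operatorname{Var}F(b_0)\le\varepsilon^2/p. \tag{5.2}$$

*Šidák's inequality* (ŠIDÁK (1967)). Finitely many centred, jointly Gaussian variables $Y_i$ satisfy $\mathrm P[|Y_i|\le1\text{ for all }i]\ge\prod_i\mathrm P[|Y_i|\le1]$.

*Discretization.* Suppose that the nonzero coefficients of $v$ lie in $n$ consecutive places. By Bernstein's inequality, $|v(e^{i\omega})|$ is Lipschitz in $\omega$ with constant $n\|v\|_\infty$. Hence for $0<\delta<1$,

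$$(1-\delta)\|v\|_\infty\le\max_{\psi,\omega}\left|\operatorname{Re}\left(e^{i\psi}v(e^{i\omega})\right)\right|, \tag{5.3}$$

where $\psi$ and $\omega$ run through uniform grids of $O(1/\delta)$ and $O(n/\delta)$ angles.

**Lemma 5.2:**
*Suppose that (A.3) holds with $\varepsilon\le1$. Let $\mathcal K=\{v:|\ell_i(v)|\le1\text{ for all }i\}$, for finitely many linear functionals with $q_i=\mathrm P[|\ell_i(b_0)|>1]\le1/2$. Then w.h.p.*

$$p\operatorname{dist}(b_0,\mathcal K)^2\le C\Big(\sum_iq_i+\log p\Big).$$

**Proof:**
Let $F=\operatorname{dist}(b_0,\mathcal K)$. Šidák's inequality gives $\mathrm P[F=0]\ge\exp(-2\sum q_i)$. The lower tail in (5.2), with $x=\mathrm EF$, then gives $p(\mathrm EF)^2\le4\sum q_i$. The upper tail, with $x^2=2(\log p)/p$, finishes the proof. ■

**Theorem 5.3:**
*Consider the model (2.1) with a fixed stable REE and $0<|a|<1$, under (A.1)–(A.3). For every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C$, depending on $\eta$, $a$ and $\Pi$, such that for $0<\varepsilon\le\varepsilon_0$, w.h.p.*

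$$p\,e^{-(1+\eta)m^2/\varepsilon^2}-20\log p\ \le\ \log\tau\ \le\ p\,e^{-(1-\eta)m^2/\varepsilon^2}+C\log p. \tag{5.4}$$

**Proof:**
In this proof constants may depend on $\eta$. W.h.p. $\|b_0\|\le2\varepsilon_0$.

*Step 1: the upper bound.* Choose $\delta\in(0,1)$ with $(1-\delta)^4/(1+\delta)\ge1-\eta/2$. Define $\mathcal K$ by the constraints

$$|\operatorname{Re}(e^{i\psi}v(e^{i\omega}))|\le(1-\delta)^2m$$

on the grid of (5.3) with $n=p$. There are at most $Cp$ constraints, and every $v\in\mathcal K$ has $\|v\|_\infty\le(1-\delta)m$.

The variance of $\operatorname{Re}(e^{i\psi}b_0(e^{i\omega}))$ is

$$\frac{\varepsilon^2}p\sum_{j=1}^p\cos^2(j\omega+\psi)\le\min\left\{\varepsilon^2,\ \frac{\varepsilon^2}2\left(1+\frac1{p|\sin\omega|}\right)\right\}.$$

At most $C$ constraints have $|\sin\omega|<1/(\delta p)$. For small $\varepsilon_0$, $b_0$ violates each of them with probability at most $1/2$. It violates each of the others with probability at most $2e^{-(1-\eta/2)m^2/\varepsilon^2}$.

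Let $v$ be the point of $\mathcal K$ nearest to $b_0$. Since $\mathcal K$ is closed, convex and contains $0$, we have $\|v\|\le\|b_0\|$. Lemma 5.2 gives, w.h.p.,

$$p\|b_0-v\|^2\le C\left(pe^{-(1-\eta/2)m^2/\varepsilon^2}+\log p\right).$$

Theorem 3.4 (ii) with $\alpha=1-\delta$ implies $\log\tau\le C(p\|b_0-v\|^2+\log p)$. For small $\varepsilon_0$, the constant in front of the exponential is absorbed by passing from $\eta/2$ to $\eta$. This proves the upper bound.

For the lower bound put $\Lambda=3pe^{-(1+\eta)m^2/\varepsilon^2}$, which is at most $p$ for small $\varepsilon_0$. If $\Lambda<60\log p$, the left-hand side of (5.4) is negative and there is nothing to prove. So assume $\Lambda\ge60\log p$. In particular $\varepsilon^{-2}\le m^{-2}\log p$. We verify (4.5).

*Step 2: the initial law has many robust roots.* Let $\Phi(s)=(1-e^{-s})/s$, so that $\Phi(0)=1$ and $\Phi'(0)\ne0$. Choose a non-real $x_*$ on the unit circle with $|\Pi(x_*)|$ close to $m$, and choose $\sigma$ small. We can then arrange that $\Phi$ is injective on $\Delta$ and that

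$$\beta_*=\Pi(x_*)/\Phi(2\sigma)\qquad\text{satisfies}\qquad|\beta_*|^2<(1+\eta/2)m^2.$$

The function $\Psi(s)=\Pi(x_*)-\beta_*\Phi(s)$ vanishes at the centre of $\Delta$, and $3\mu:=\min_{\partial\Delta}|\Psi|>0$.

Take $l$ with $x_l(0)\neq\pm1$. The vectors $(\cos(2\pi lj/p))_j$ and $(\sin(2\pi lj/p))_j$ are orthogonal and have squared length $p/2$. Hence $\beta=b_0(x_l(0))$ has density $(\pi\varepsilon^2)^{-1}e^{-|\beta|^2/\varepsilon^2}$ on $\mathbb C$. The component $h$ of $b_0$ orthogonal to these two vectors is independent of $\beta$, and

$$b_0(x_l(s))=\frac\beta p\sum_{j=1}^pe^{-sj/p}+\frac{\bar\beta}p\sum_{j=1}^pe^{(4\pi il-s)j/p}+h(x_l(s)).$$

As $p\to\infty$, the coefficient of $\beta$ tends to $\Phi(s)$ and that of its conjugate $\bar\beta$ tends to zero. The convergence is uniform for $s\in\Delta$ and for $x_l(0)$ in a closed arc that avoids $\pm1$.

We can therefore fix a small arc around $x_*$ and a small $\rho>0$, with $(|\beta_*|+\rho)^2\le(1+\eta/2)m^2$, such that the following holds for large $p$. If $x_l(0)$ lies in the arc and $|\beta-\beta_*|\le\rho$, then

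$$|(\Pi-b_0)(x_l(s))-\Psi(s)|\le\mu+|h(x_l(s))|\qquad\text{on }\Delta.$$

If in addition $\max_\Delta|h(x_l(s))|\le\mu$, then $l$ is $\mu$-robust by Rouché's theorem.

The covariance matrix of $h$ is at most $(\varepsilon^2/p)I_p$. So $\mathrm E|H_\nu(l)|^2\le\varepsilon^2$ in (4.3), and $\mathrm E\max_\Delta|h(x_l(s))|^2\le e^6\varepsilon^2$. For small $\varepsilon_0$ the condition on $h$ thus has probability at least $1/2$. For $\varepsilon_0\le\rho$,

$$\mathrm P[|\beta-\beta_*|\le\rho]\ge\frac{\rho^2}{\varepsilon^2}e^{-(|\beta_*|+\rho)^2/\varepsilon^2}\ge e^{-(1+\eta/2)m^2/\varepsilon^2}=:P_\varepsilon.$$

The arc contains at least $cp$ of the points $x_l(0)$, so the expected number of robust residues is at least $cpP_\varepsilon$. Lemma 4.2 gives $\mathrm E\operatorname{dist}(b_0,\mathcal N)^2\ge cP_\varepsilon$.

By (5.2) the variance of $\operatorname{dist}(b_0,\mathcal N)$ is at most $1/p$. This is $o(P_\varepsilon)$, because $pP_\varepsilon\ge\Lambda/3\ge20\log p$. By Chebyshev's inequality, w.h.p.

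$$\operatorname{dist}(b_0,\mathcal N)^2\ge c\,e^{-(1+\eta/2)m^2/\varepsilon^2}. \tag{5.5}$$

*Step 3: a comparator.* Put $I=\lceil3/\varepsilon^2\rceil\le C\log p$ and $n_i=\lceil p/2^i\rceil$ for $0\le i\le I$. For $v\in\mathbb R^p$, let $v^{(i)}$ be its restriction to the coordinates $n_i<j\le n_{i-1}$. This block has at most $n_i$ coordinates.

Now define $\mathcal K$ by the constraints

$$|\operatorname{Re}(e^{i\psi}v^{(i)}(e^{i\omega}))|\le2\sqrt{n_i/p}$$

for each of the $I$ blocks, on the grids of (5.3) with $n=n_i$ and $\delta=1/2$. There are at most $C\sum n_i\le Cp$ constraints. At $b_0$ each functional has variance at most $\varepsilon^2n_i/p$, so each constraint is violated with probability at most $2e^{-2/\varepsilon^2}$.

Take the point of $\mathcal K$ nearest to $b_0$, set its first $n_I$ coordinates to zero, and call the result $v$. By (5.3), $\|v^{(i)}\|_\infty\le4\sqrt{n_i/p}$. Hence $A\le4I\le16/\varepsilon^2$.

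A $\chi^2$ tail bound shows that w.h.p. the first $n_I$ coordinates of $b_0$ have squared norm at most $(2n_I+3\log p)/p$. Since $2^{-I}\le e^{-2/\varepsilon^2}$, Lemma 5.2 gives w.h.p.

$$\|b_0-v\|^2\le C\left(e^{-2/\varepsilon^2}+\frac{\log p}p\right).$$

We have $(1+\eta)m^2\le2$ and $\log p\le\Lambda$. So the right-hand side of (4.5) is at most $C\varepsilon^{-4}e^{-(1+\eta)m^2/\varepsilon^2}$. For small $\varepsilon_0$ this is less than the bound (5.5). Theorem 4.4 gives $\log\tau\ge\Lambda/3$. ■

**Corollary 5.4:**
*Let the assumptions of Theorem 5.3 hold.*

*(i) For every sufficiently small fixed $\varepsilon>0$ there is $c(\varepsilon)>0$ such that w.h.p. $e^{c(\varepsilon)p}\le\tau\le B\le e^{Cp}$.*

*(ii) Let $\varepsilon^2=\gamma/\log p$ with $\gamma>0$ fixed. If $\gamma<m^2$, then w.h.p. $\tau\le p^{C(\gamma)}$. If $\gamma>m^2$, then*

$$\frac{\log\log\tau}{\log p}\longrightarrow1-\frac{m^2}\gamma\qquad\text{in probability.}$$

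**Proof:**
Part (i) follows from (5.4), (2.4) and Theorem 3.4 (i). In (ii) the main terms of (5.4) equal $p^{1-(1\pm\eta)m^2/\gamma}$, and $\eta$ is arbitrary. ■

### A Different Gain

One might suspect that the initial belief alone causes the long instability, whatever the learning rule. The following result shows that it does not.

**Proposition 5.5:**
*Suppose that (A.1) and (A.2) hold, but with the gain $r_t^{-1}$ in (2.2) replaced by $S_t^{-1}$. Let $|a|\,\|\theta_0-\bar\theta\|\le1$. Then*

$$\mathrm P[B>x]\le C/\log x+o(1)\qquad\text{as }p\to\infty,$$

*uniformly in $x\ge2$ and $\theta_0$. Moreover, $\theta_t\to\bar\theta$ a.s. for each $p$.*

**Proof:**
Since $\|z_t\|^2\le S_t$, identity (3.6) holds with $S_t$ in place of $r_t$ and with $\lambda_t=\|z_t\|^2/S_t\le1$. Each observation occurs in at most $p$ of the vectors $z_t$. Hence

$$\sum_{t\ge0}\frac{\|z_t\|^2}{S_t^2}\le p\Big(\frac1{S_0}+\sum_{\nu\ge1}\frac{y_\nu^2}{S_\nu^2}\Big)\le\frac{2p}{S_0}.$$

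Let $Y=\sum_tu_t^2/S_t$. Taking $v=0$ and conditional expectations in (3.6) gives $(1-a^2)\mathrm E[Y\mid\mathcal F_0]\le1+2p/S_0$.

The Gronwall argument of Lemma 3.1 now gives $S_T\le2\bar S_T\exp(2m^{-2}Y)$, with no factor $p$ in the exponent. W.h.p. $S_0\ge cp$ and $\bar S_T\le C(T+p)$ for all $T$. Markov's inequality proves the first claim.

For consistency we use Zenner's summation by parts. Fix $p$. Almost surely $S_T=O(T)$ and $Y<\infty$, so $\sum_{t\le T}u_t^2=o(T)$ by Kronecker's lemma. Put $Z_T=\sum_{t=0}^Tz_tz_t'$. By the first inequality in (3.2) and the ergodic theorem, $Z_T/T$ tends to the positive definite covariance matrix of $\bar z_0$. Furthermore,

$$Z_Tb_{T+1}=\sum_{t=0}^Tz_tu_t+\sum_{t=0}^T\frac{Z_t}{S_t}z_t(aw_{t+1}-\kappa u_t).$$

As $\|Z_t/S_t\|\le p$, the right-hand side is $o(T)$ by the Cauchy–Schwarz inequality and the martingale strong law. Thus $b_T\to0$. ■

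### Example

**Example 5.6: (Cobweb Market)**
In the market of MUTH (1961), measure the price as a deviation from its known equilibrium mean. The reduced form is $y_{t+1}=ay^e_{t+1}+w_{t+1}$, where $-a$ is the ratio of the supply slope to the absolute demand slope. Let $-1<a<0$, so that the classical cobweb condition holds, and assume (A.1) and (A.2). The REE is white noise, so $\Pi=1$ and $m=1$.

Firms regress the price on $p$ past prices. Under the belief (5.1) they initially give weight $e^2/(aq)$ to each of the $q$ most distant prices, and weight zero to all others. For fixed large $q$, this belief is as close to the rational one as we please in Euclidean norm.

By Zenner's theorem the firms learn the REE with probability one. By Theorem 5.1, w.h.p. the mean square of the price over its whole history reaches $\exp(cp/q)$ along the way. With the gain of Proposition 5.5 and the same initial belief, the peak stays bounded in probability as $p\to\infty$. $\square$

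Our results are asymptotic in $p$, and we have not optimized the constants or the power $p^{14}$. We have proved at least cubic growth up to the exponential horizon in Theorem 4.4. Whether the growth is in fact geometric in the early part of the unstable phase remains open.
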